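# Enforcing Sufficiency in Tiered Decision Making: Sharp Limits on Within-Group Fairness

Claude

*Autonomous unpublished manuscript*

## Abstract

Sufficiency asks that a decision indicate the same outcome rate in every group. For binary decisions, enforcing it can reverse the order of individuals within a group. A calibrated score has no such conflict, so one might hope to remove it by using more than two decision tiers. We determine how far this is possible, for scores that are calibrated by group, densities that are bounded above and away from zero, and rules that use every tier in every group.

For every $k\ge3$, we construct one population of $k$ groups in which each sufficient rule with finitely many tiers is unfair within at least $k-2$ groups. This is optimal, since any two groups can always be spared.

We also determine the size of the conflict for $m$ tiers. With three or more groups, the best sufficiency gap that within-group fair rules can guarantee is exactly $1/m$, which group-blind bins of equal width already achieve. If sufficiency must hold exactly and $m\ge k\ge4$, the worst-case score distance across which individuals must be reversed is between $1/(2n+1)$ and $1/(2n)$, where $n=\lfloor m/k\rfloor$. It equals $1/(2n)$ whenever $m \bmod k\le k-3$. Finally, for every $\eta>0$, we give a fixed population, with a number of groups depending on $\eta$, in which even the average gap of within-group fair rules is $\Omega(m^{-1-\eta})$.

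## 1 Introduction

Prediction-based decision systems often turn a probability into one of a few categories: accept or reject, low, medium or high risk, or a grade from one to ten. Two requirements on this step are natural. The first is *sufficiency*: a category should indicate the same outcome rate in every protected group [1, 5]. The second is *within-group fairness*: of two members of a group, the one with the higher probability should not receive the lower category.

Baumann, Hannák and Heitz [2] found that these requirements conflict for binary decisions. Their main result on sufficiency states that utility-maximizing sufficient rules are unfair within all but one of the groups. There are two evident ways to improve on this outcome. The decision maker could give up some utility, or could use more categories, which we call *tiers*. The second looks promising, because reporting the calibrated probability itself satisfies both requirements.

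In this paper, we determine the limits of both remedies. As in [2], probabilities have a positive density in each group and every decision occurs in every group. Our densities are also bounded above and away from zero. The lower bounds cover all such rules, including randomized ones, so they hold for every utility function. We obtain the following results for $k$ groups and at most $m$ tiers:

- **Two groups can be spared, and in general no more.** For every $k\ge3$, there is a population in which every sufficient rule with finitely many tiers is unfair within at least $k-2$ groups. In every population, some sufficient rule is fair within any two chosen groups (Theorems 3 and 5).
- **Group-specific thresholds do not help in the worst case.** Under within-group fairness, the best guarantee on the difference between groups' outcome rates in a tier is exactly $1/m$ for all $k\ge3$. For two groups and $m\ge2$, it is zero (Corollary 10).
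- **Exact sufficiency forces reversals across a distance of about $k/(2m)$.** For $m\ge k\ge4$, the worst-case distance is $1/(2\lfloor m/k\rfloor)$ if $m\bmod k\le k-3$. We give close bounds for the other two residues (Corollary 10).
- **For large $k$, there is almost no middle ground.** Guaranteeing any gap below $1/m$ already requires allowing reversals across a distance greater than $(k-4)/(2m)$ (Theorem 7).
- **The conflict is not confined to rare tiers.** For every $\eta>0$, a fixed population with $k(\eta)$ groups forces within-group fair rules to have gap $\Omega(m^{-1-\eta})$ on average over individuals (Theorem 11).

Section 2 reviews earlier work. Section 3 contains the model and the results, Section 4 illustrates them, and Section 5 concludes. The lemmas are proved in the appendices.

## 2 Related Work

### 2.1 Sufficiency of Binary Decisions

Thresholding a calibrated score need not preserve sufficiency [5]. Canetti et al. [4] show, for finitely supported scores, that even group-specific thresholds can fail to equalize both predictive values. They restore equality by deferring on a middle range of scores, on which no parity is required.

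Baumann et al. [2] derive optimal binary rules under sufficiency and define the notion of within-group fairness used here. They observe that two groups can both use thresholds where their curves of predictive values cross. Our Lemma 4 is an elementary existence statement for that crossing. Zeng et al. [11] give conditions under which thresholds are optimal when only positive predictive values must agree. Benger and Ligett [3] characterize the sufficient binary rules for finitely supported scores, and Wilms and Heitz [10] describe the Pareto frontier between utility and a single fairness score. None of these works bounds the conflict for an arbitrary number of tiers.

### 2.2 Risk Categories and Within-Group Fairness

Corbett-Davies et al. [6] give an example in which group-specific thresholds produce three categories that are calibrated for two groups. Toren [9] considers a single population and shows that prescribed category risks may be unattainable by thresholds. In our setting the risks are free, and the obstacle is that the groups must agree on them.

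Okati et al. [7] merge the bins of a finite-valued classifier so that outcome rates are monotone within groups. They also show that merging often cannot achieve calibration within groups. Their partition is common to all groups, and their input need not be calibrated by group. Our lower bounds hold with perfectly calibrated input and a separate rule for each group.

Our constructions use chains of ever rarer types, in which the treatment of each type is forced by the preceding ones. This resembles the contagion argument of Rubinstein [8], although we use none of his results.

## 3 Tiered Decisions under Fairness Constraints

We first state the problem and quantify within-group unfairness. We then ask how many groups must be treated unfairly (Section 3.3), how large the violations must be (Sections 3.4 and 3.5), and whether they persist on average (Section 3.6).

### 3.1 Problem Statement and Notation

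An individual has a group $A\in\{0,\dots,k-1\}$, an outcome $Y\in\{0,1\}$, and a score $p\in[0,1]$ with $P[Y=1\mid p,A]=p$. A *population* specifies positive group sizes and, for each group $a$, a score density $f_a$ with $0<\inf f_a\le\sup f_a<\infty$. We often give densities only up to normalization. Write

$$M_a(s,t)=\frac{\int_s^t p f_a(p)\,dp}{\int_s^t f_a(p)\,dp}\quad(s<t),\qquad M_a(s,s)=s .$$

This mean is continuous and strictly increasing in each argument. The base rate of group $a$ is $BR_a=M_a(0,1)$.

A *rule* $d$ with $m$ tiers assigns tier $D=j\in\{1,\dots,m\}$ with probability $d_{a,j}(p)$, independently of $Y$ given $(p,A)$. We require

$$P[D=j\mid A=a]>0\quad\text{for all } a \text{ and } j. \tag{1}$$

This extends the assumption made in [2] so that predictive values are defined. It is essential: without it, announcing the group as the tier would satisfy both fairness requirements vacuously.

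The *risk* of tier $j$ in group $a$ is

$$q_{a,j}=P[Y=1\mid D=j,A=a]=E[p\mid D=j,A=a].$$

For $m=2$, the risks are the false omission rate and the positive predictive value. The *gap* of tier $j$ is $g_j=\max_a q_{a,j}-\min_a q_{a,j}$, and $\mathrm{Gap}(d)=\max_j g_j$. The rule is *sufficient* if $\mathrm{Gap}(d)=0$.

### 3.2 Within-Group Fairness

The *range* $[\ell_{a,j},h_{a,j}]$ of tier $j$ in group $a$ is the smallest closed interval that contains $p$ almost surely, given $D=j$ and $A=a$. It contains $q_{a,j}$.

**Definition 1** (Reversal distance). Let

$$\mathrm{Rev}_a(d)=\max\big(\{0\}\cup\{h_{a,i}-\ell_{a,j}: i<j\}\big),\qquad \mathrm{Rev}(d)=\max_a \mathrm{Rev}_a(d).$$

The rule is *fair within group $a$* if $\mathrm{Rev}_a(d)=0$, and *within-group fair* if $\mathrm{Rev}(d)=0$.

Thus $\mathrm{Rev}(d)$ is the largest lead in score that an individual can have over a member of the same group who receives a higher tier. Up to null sets, fairness within a group means that its tiers are consecutive intervals. For $m=2$, this is the definition in [2]. Like that definition, it concerns realized decisions.

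All our lower bounds use the following lemma (proof in Appendix A). Its first part says that two tier risks form a barrier that no tier can cross.

**Lemma 2.** *Fix a group $a$.*

1. *Suppose that $\mathrm{Rev}_a(d)\le\rho$ and that two distinct tiers have risks in group $a$ lying in $(u+\rho,v-\rho)$. Then no tier $i$ has both $\ell_{a,i}\le u$ and $h_{a,i}\ge v$.*
2. *Suppose that $\mathrm{Rev}_a(d)=0$, and let $B\subseteq[0,1]$ be a closed interval of positive length. Call a tier* tied to $B$ *if its range lies in $B$ or covers at least a third of $B$. The tiers tied to $B$ together cover at least a third of $B$.*

### 3.3 The Number of Groups Treated Unfairly

**Theorem 3.** *Let $k\ge3$, $K=10^{2k}$, and $B_i=[10^{-i}/2,\,10^{-i}]$ for $i\ge0$. Let $f_a$ be proportional to $K$ on the intervals $B_i$ with $i\equiv a \pmod k$, and to $1$ elsewhere. In this population, every sufficient rule with finitely many tiers is unfair within at least $k-2$ groups.*

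*Proof.* Suppose that a sufficient rule is fair within three groups. Call $i$ *relevant* if $i\bmod k$ is one of them. We show by induction that, for each relevant $i$, some tier has its common risk in

$$I_i=(10^{-i}/4,\ 2\cdot10^{-i}).$$

These intervals are disjoint, so the rule would need infinitely many tiers.

Let $i$ be relevant, $a=i\bmod k$, $u=10^{-i}$ and $v=10^k u/2$. By Lemma 2(2), some tier $j$ is tied to $B_i$ in group $a$. If its range lies in $B_i$, we are done. Assume therefore that it covers at least a third of $B_i$, so that $\ell_{a,j}\le u$.

We claim that $h_{a,j}<v$. If $i<k$, this holds because $v>1$. Otherwise, two relevant indices lie strictly between $i-k$ and $i$. By induction they give two distinct tiers with risks in $(u,v)$, and Lemma 2(1) proves the claim. Hence the tier meets no earlier interval $B_{i-k},B_{i-2k},\dots$ of its group.

Now measure scores in units of $u$, so that $B_i=[1/2,1]$, and use the unnormalized density. The tier has three parts:

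- The part in $B_i$ has mass at least $K/6$.
- The part above $B_i$ has first moment at most $\int_0^{10^k/2}x\,dx=K/8$.
- The part below $B_i$ has mass at most $1/2+10^{-k}K<K/6$, since the later intervals of group $a$ lie in $[0,10^{-k}]$.

The mean is therefore at most $1+(K/8)/(K/6)<2$. More than half of the mass lies at or above $1/2$, so the mean exceeds $1/4$. Thus the risk lies in $I_i$. ∎

To show that $k-2$ is optimal, we start with two groups (proof in Appendix B).

**Lemma 4.** *Every population with two groups has a sufficient and within-group fair rule with at most two tiers.*

We also need a way to satisfy (1) without changing a tier's risk. For $\sigma\in(0,1)$ and $y\in[0,1]$, define the *pad*

$$\nu_y(p)=\sigma\cdot\mathbf 1\big[\,|p-y|\le\sigma\min(y,1-y)\,\big].$$

Its mass is at most $\sigma^2$, and it depends continuously on $y$ in $L^1$. It has positive mass and mean $y$ if $0<y<1$, and zero mass otherwise. Note that writing each $f_a$ as a sum of nonnegative functions, one per tier, specifies a rule: divide each summand by $f_a$ to obtain $d_{a,j}$.

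**Theorem 5.** *For every population and any two of its groups, some sufficient rule with finitely many tiers is fair within both.*

*Proof.* Divide $[0,1]$ into $n$ equal windows. Choose $n$ so large that every group satisfies

$$1/n<BR_a<1-1/n,\qquad 2/n<\mathrm{Var}[p\mid A=a]. \tag{2}$$

Apply Lemma 4 to the two chosen groups in each window, after rescaling it to $[0,1]$. This gives them consecutive tiers with common risks $y_1<\dots<y_m$ in $(0,1)$. We have $y_1\le1/n$ and $y_m\ge1-1/n$, and consecutive risks differ by at most $2/n$.

For any other group $a$, assign the pad $\nu_{y_j}$ to tier $j$ for each $j$. For small $\sigma$, the remainder $\tilde f=f_a-\sum_j\nu_{y_j}$ is positive, and its mean $\mu$ and variance $V$ still satisfy the inequalities in (2). Choose consecutive risks $y\le\mu\le y'$ and set

$$\theta=\frac{\mu-y}{y'-y},\qquad w(p)=\theta+\theta(1-\theta)\frac{y'-y}{V}(p-\mu).$$

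Since $y'-y\le V$, we have $0\le w\le1$. Direct integration gives

$$\int(p-y')\,w\tilde f\,dp=0=\int(p-y)(1-w)\tilde f\,dp .$$

Assign $w\tilde f$ to the tier with risk $y'$ and $(1-w)\tilde f$ to the tier with risk $y$. Each tier $j$ then has positive mass and risk $y_j$ in group $a$. ∎

### 3.4 Lower Bounds for a Given Number of Tiers

We now fix the number of tiers and allow both requirements to be violated. We derive the lower bound in two steps. First, we show that suitably separated points can each be made to require their own tier (proof in Appendix C). Second, we fit $m+1$ such points into the unit interval.

**Lemma 6.** *Let $k\ge3$, $m\ge1$ and $\varepsilon,\rho\ge0$. Suppose that points $0<x_0<\dots<x_m<1$ satisfy:*

1. *$x_i-x_{i-1}>\varepsilon$ for $1\le i\le m$;*
2. *for $k\le i\le m$, at least two of the points lie in $(x_{i-k}+\rho+\varepsilon,\ x_i-\rho-\varepsilon)$.*

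*Then there is a population with $k$ groups and $C^\infty$ densities in which no rule with at most $m$ tiers has both $\mathrm{Gap}(d)\le\varepsilon$ and $\mathrm{Rev}(d)\le\rho$.*

**Theorem 7.** *Let $k\ge3$, $m\ge1$ and $\varepsilon,\rho\ge0$. In each of the following cases, there is a population with $k$ groups and $C^\infty$ densities in which every rule with at most $m$ tiers has $\mathrm{Gap}(d)>\varepsilon$ or $\mathrm{Rev}(d)>\rho$.*

- *Case I: $\varepsilon<1/m$ and $\varepsilon+\rho<\lfloor (k-1)/2\rfloor/m$.*
- *Case II: $\varepsilon=0$, $m\ge k\ge4$, and, with $n=\lfloor m/k\rfloor$,*

$$\rho<\begin{cases}1/(2n),&\text{if } m\bmod k\le k-3,\\ 1/(2n+1),&\text{otherwise.}\end{cases}$$

*Proof.* We construct points that satisfy the conditions of Lemma 6.

In case I, let $\kappa=\lfloor(k-1)/2\rfloor$. Use equally spaced points whose spacing $\Delta$ satisfies

$$\max\{\varepsilon,(\varepsilon+\rho)/\kappa\}<\Delta<1/m.$$

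For $i\ge k$, the points $x_{i-k+\kappa}$ and $x_{i-\kappa}$ are distinct because $2\kappa<k$. Both lie between $x_{i-k}$ and $x_i$, at distance at least $\kappa\Delta>\varepsilon+\rho$ from each.

In case II, let $N=2n+1$ if $m\bmod k\le k-3$, and $N=2n+2$ otherwise. Since $(N-1)\rho<1$, we can choose $N$ short intervals in $(0,1)$ at distances greater than $\rho$ from one another. From left to right, place $k-2,\,2,\,k-2,\,2,\dots$ distinct points in them. This gives $kn+k-2$ or $k(n+1)$ points, respectively, which is at least $m+1$. Keep the first $m+1$.

Any two consecutive intervals received $k$ points in total. Hence exactly one interval lies between those containing $x_{i-k}$ and $x_i$. It holds at least two points, each at distance greater than $\rho$ from both. ∎

### 3.5 Sufficient Rules with Small Reversals

We now match case II. Again there are two steps. We first construct a threshold rule with $k$ tiers in which a group may skip some tiers (proof in Appendix D). We then fill the skipped tiers with pads, using a fixed point to keep the risks exactly equal.

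Let $\beta_1\le\dots\le\beta_k$ be the sorted base rates, and put $\beta_0=0$ and $\beta_{k+1}=1$.

**Lemma 8.** *Fix $r\in\{1,\dots,k\}$. To each population one can assign values $0\le y_1\le\dots\le y_k\le1$ and thresholds $0=t_{a,0}\le\dots\le t_{a,k}=1$ such that:*

1. *$M_a(t_{a,j-1},t_{a,j})=y_j$ whenever $t_{a,j-1}<t_{a,j}$;*
2. *$t_{a,j-1}\le y_j$ for $j\le r$, and $y_j\le t_{a,j}$ for $j\ge r$;*
3. *$y_j\le\beta_{r-1}$ for $j<r$, and $y_j\ge\beta_{r+1}$ for $j>r$;*
4. *$(y_1,\dots,y_k)$ depends continuously on the densities in $L^1$.*

**Theorem 9.** *For every population with $k$ groups, every $n\ge1$ and every $\eta>0$, there is a sufficient randomized rule with at most $kn$ tiers and*

$$\mathrm{Rev}(d)\le\frac1{2n}+\eta .$$

*Each tier is confined to one of the windows $[(i-1)/n,\,i/n]$.*

*Proof.* It suffices to treat $n=1$. For general $n$, rescale each window to $[0,1]$, apply that case, and list the resulting tiers window by window. No reversals occur between different windows.

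Choose $r$ with $\beta_{r-1}\le1/2\le\beta_{r+1}$. For $z\in[0,1]^k$, define

$$f_a^z=f_a-\sum_{j=1}^k\nu_{z_j}.$$

Take $\sigma\le\eta/4$ so small that, for all $z$ and $a$, we have $f_a^z\ge\frac12\inf f_a$ and the mean of $f_a^z$ is within $\eta/2$ of $BR_a$. Applying Lemma 8 to the densities $f_a^z$ gives a continuous map $z\mapsto y(z)$ from $[0,1]^k$ to itself. By Brouwer's theorem, it has a fixed point $y$. With the corresponding thresholds, assign to tier $j$ in group $a$ the function

$$f_a^y\,\mathbf 1_{[t_{a,j-1},\,t_{a,j}]}+\nu_{y_j}.$$

These functions sum to $f_a$ almost everywhere. If $y_j\in\{0,1\}$, Lemma 8(1) shows that tier $j$ is empty in every group, and we delete it. Every other tier has positive mass and risk $y_j$ in every group. The rule is therefore sufficient.

It remains to bound reversals. For tiers $i<j$,

$$h_{a,i}-\ell_{a,j}\le\max(t_{a,i},y_i)-\min(t_{a,j-1},y_j)+2\sigma .$$

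The differences $t_{a,i}-t_{a,j-1}$ and $y_i-y_j$ are nonpositive. Parts 2 and 3 of Lemma 8 bound the other two:

- The difference $y_i-t_{a,j-1}$ is nonpositive if $i\ge r$. If $i<r$, it is at most $y_i\le1/2+\eta/2$.
- The difference $t_{a,i}-y_j$ is nonpositive if $j\le r$. If $j>r$, it is at most $1-y_j\le1/2+\eta/2$.

Hence $\mathrm{Rev}(d)\le1/2+\eta$. ∎

These rules remain useful for decision making. Suppose that selecting an individual yields utility $p-c$, which is the model of [2] up to scaling. Selecting the tiers with risk above $c$ departs from the unconstrained optimum only when $|p-c|\le1/n$. It thus loses at most $1/n$ per individual.

To summarize the bounds, define

$$G(k,m)=\sup\ \inf_{d:\ \mathrm{Rev}(d)=0}\mathrm{Gap}(d),\qquad R(k,m)=\sup\ \inf_{d:\ \mathrm{Gap}(d)=0}\mathrm{Rev}(d).$$

The suprema range over populations with $k$ groups, and the infima over rules with at most $m$ tiers.

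**Corollary 10.**

1. *$G(2,m)=R(2,m)=0$ for $m\ge2$.*
2. *$G(k,m)=1/m$ for all $k\ge3$ and $m\ge1$.*
3. *For $m\ge k\ge4$ and $n=\lfloor m/k\rfloor$,*
$$\frac1{2n+1}\le R(k,m)\le\frac1{2n},$$
*with equality on the right if $m\bmod k\le k-3$. In particular, $R(k,m)=k/(2m)$ if $k$ divides $m$.*
4. *For $m\ge3$, $\ 1/m\le R(3,m)\le1/(2\lfloor m/3\rfloor)$.*

*Proof.* Part 1 is Lemma 4. The lower bounds follow from Theorem 7, and the upper bounds on $R$ from Theorem 9. Finally, the common thresholds $j/m$ place all risks of tier $j$ in $[(j-1)/m,\,j/m]$, so $G(k,m)\le1/m$. ∎

Case I of Theorem 7 also limits compromises. To guarantee a gap of at most $\varepsilon<1/m$, one must allow a reversal distance of at least

$$\frac{\lfloor(k-1)/2\rfloor}{m}-\varepsilon>\frac{k-4}{2m}.$$

If $k$ divides $m$, any distance above $k/(2m)$ already permits exact sufficiency. For large $k$, the first improvement on equal-width bins therefore costs nearly as much as removing the gap altogether.

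### 3.6 A Lower Bound on the Average Gap

The populations in Theorem 7 depend on $m$ and contain very rare types, so the offending tier may hold few individuals. We therefore also consider the *average gap* $E[g_D]$, which weights each tier by its share of the whole population. Equal-width bins give $E[g_D]\le1/m$. The next theorem shows that no larger exponent holds for all fixed populations.

**Theorem 11.** *For every $\eta>0$, there are $k=k(\eta)$, $c>0$, and a population of $k$ equally large groups, each with a two-valued density, such that for all $m\ge1$, every within-group fair rule with at most $m$ tiers satisfies*

$$E[g_D]\ge c\,m^{-1-\eta}.$$

*Proof.* We may assume $\eta\le1$. Put $\lambda=2^{-1-\eta/2}\in(1/3,1/2)$ and $\gamma=(1-2\lambda)/3$. Choose $K\ge1$ and an integer $T\ge2$ with

$$3/K+(2\lambda)^T\le\gamma^2/2592. \tag{3}$$

Take $k=6T$ groups, divided into teams $0,\dots,T-1$ of six groups each.

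*The population.* The only *block* of level $0$ is $[0,1]$. A block of level $i$ has length $\lambda^i$ and is divided into five consecutive intervals of relative lengths $\gamma,\lambda,\gamma,\lambda,\gamma$. The second and fourth are its children, which are blocks of level $i+1$. The other three are its *walls*.

Let $s_i=\gamma\lambda^i/3$. The two points that trisect a wall are its *sites*. A site $x$ of level $i$ has a *bump* $[x-s_i/8,\,x+s_i/8]$ and a *zone* $(x-s_i/2,\,x+s_i/2)$. The zones lie inside their walls and are pairwise disjoint.

The six bumps of a block of level $i$ are given to the six groups of team $i\bmod T$, one each. A group's unnormalized density is $K$ on its own bumps and $1$ elsewhere.

Fix a within-group fair rule with at most $m$ tiers. Call a site *marked* if some tier has all its $k$ risks in the site's zone. At most $m$ sites are marked. Call a block *complete* if its six sites are marked.

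*The cost of an unmarked site.* Let $J$ be a block of level $i$ that is either $[0,1]$ or a child of a complete block. Let $x$ be a site of $J$ whose bump $B$ belongs to group $a$. We claim that every tier $j$ tied to $B$ in group $a$ satisfies

$$|q_{a,j}-x|\le s_i/4. \tag{4}$$

This is clear if the range lies in $B$. Assume that it covers at least a third of $B$. Its unnormalized mass in $B$ is then at least $Ks_i/12=K\gamma\lambda^i/36$.

If $J$ has a parent, each of the two adjacent walls contains the risks of two distinct tiers in its interior. By Lemma 2(1), the range lies in the union of $J$ and these two walls. Whether or not $J$ has a parent, the range and $x$ thus lie in an interval of length at most $3\lambda^i$.

The bumps in the parent's walls belong to another team. All bumps of group $a$ in $J$, other than $B$, lie in blocks of level $i+T$, whose total length inside $J$ is $(2\lambda)^T\lambda^i$. So the tier's mass outside $B$ is at most $(3+K(2\lambda)^T)\lambda^i$. By (3),

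$$|q_{a,j}-x|\le\frac{s_i}8+3\lambda^i\cdot\frac{36\,(3+K(2\lambda)^T)}{K\gamma}\le\frac{s_i}8+\frac{\gamma\lambda^i}{24}=\frac{s_i}4 .$$

This proves (4).

If $x$ is unmarked, every tier tied to $B$ has some risk outside the zone of $x$, and hence has gap at least $s_i/4$. By Lemma 2(2), these tiers cover a length of at least $s_i/12$ of $B$. The normalized density of group $a$ is at least $1$ on $B$. Therefore

$$E\big[g_D\,\mathbf 1[A=a,\ p\in B]\big]\ge\frac{s_i^2}{48k}=\frac{\gamma^2\lambda^{2i}}{432k}. \tag{5}$$

*Counting.* Choose $L$ with $2m\le2^L<4m$. At least half of the $2^L$ blocks of level $L$ are incomplete. For each of them, take the largest incomplete block that contains it. Let $\mathcal J$ be the set of blocks obtained, and let $i(J)\le L$ be the level of $J$. Then $\sum_{J\in\mathcal J}2^{-i(J)}\ge1/2$.

Each $J\in\mathcal J$ has an unmarked site to which (5) applies, and the bumps of these sites are disjoint. Since $2\lambda^2=2^{-1-\eta}<1$,

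$$E[g_D]\ge\frac{\gamma^2}{432k}\sum_{J\in\mathcal J}2^{-i(J)}(2\lambda^2)^{i(J)}\ge\frac{\gamma^2}{864k}(2\lambda^2)^L\ge\frac{\gamma^2}{864k}(4m)^{-1-\eta}.$$

This proves the theorem. ∎

## 4 Illustrative Examples

### 4.1 Low, Medium and High Risk

The construction behind Theorem 7 is easy to follow for three groups and three tiers. Almost all scores in groups 0, 1 and 2 lie near $0$, $1/3$ and $2/3$, respectively. Group 0 also has a small subpopulation near $1$. A much smaller uniform background makes all densities positive.

Each group needs a tier whose risk is near its main concentration. If the gap is noticeably below $1/3$, these three tiers must be distinct, so none is left for the subpopulation near $1$. That subpopulation would pull the risk of its tier toward $1$ unless it were mixed with the members of group 0 near $0$. Such mixing crosses the two intermediate risks and violates within-group fairness.

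### 4.2 A Ten-Point Scale

Table 1 evaluates Corollary 10 for ten tiers, the number used by the COMPAS scale. The entries are worst cases over populations and are not estimates from COMPAS data.

**Table 1.** Worst-case violations with at most ten tiers.

| Groups $k$ | Gap under within-group fairness | Reversal distance under sufficiency |
|---|---|---|
| 2 | $0$ | $0$ |
| 3 | $1/10$ | between $1/10$ and $1/6$ |
| 4 | $1/10$ | between $1/5$ and $1/4$ |
| 5 | $1/10$ | $1/4$ |
| 6 | $1/10$ | between $1/3$ and $1/2$ |
| 7 to 10 | $1/10$ | $1/2$ |

With five groups, for example, a sufficient ten-point scale may have to place an individual below a member of the same group whose probability is almost 25 percentage points lower.

## 5 Conclusions

Baumann et al. identified a conflict between sufficiency and within-group fairness for utility-maximizing binary decisions. We have shown that, in the worst case, it survives both giving up utility and adding any finite number of shared tiers. Two groups can always be treated fairly, but a third cannot be guaranteed the same. With $m$ tiers and at least three groups, within-group fairness has a worst-case cost of exactly $1/m$ in sufficiency. With $m\ge k\ge4$, exact sufficiency has a worst-case cost of order $k/m$ in reversal distance, and we have found its exact value for all but two residues of $m$ modulo $k$.

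These results have limits. The lower bounds require every tier to occur in every group, and the rules in Theorems 5 and 9 may meet this requirement with very small probabilities. Our smooth examples depend on $m$, while our fixed examples have infinitely many jumps, so we claim no lower bound for a fixed smooth population as $m$ grows. We have not determined $R(k,m)$ exactly for three groups or for the two remaining residues.

## References

[1] S. Barocas, M. Hardt, and A. Narayanan. *Fairness and Machine Learning: Limitations and Opportunities.* MIT Press, 2023.

[2] J. Baumann, A. Hannák, and C. Heitz. Enforcing Group Fairness in Algorithmic Decision Making: Utility Maximization Under Sufficiency. *FAccT*, 2022. arXiv:2206.02237.

[3] E. Benger and K. Ligett. Fair Decisions from Calibrated Scores: Achieving Optimal Classification While Satisfying Sufficiency. *ICML*, 2026. arXiv:2602.07285.

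[4] R. Canetti, A. Cohen, N. Dikkala, G. Ramnarayan, S. Scheffler, and A. Smith. From Soft Classifiers to Hard Decisions: How Fair Can We Be? *FAT\**, 2019. arXiv:1810.02003.

[5] A. Chouldechova. Fair Prediction with Disparate Impact: A Study of Bias in Recidivism Prediction Instruments. *Big Data* 5(2), 2017.

[6] S. Corbett-Davies, J. D. Gaebler, H. Nilforoshan, R. Shroff, and S. Goel. The Measure and Mismeasure of Fairness. *Journal of Machine Learning Research* 24, 2023. arXiv:1808.00023.

[7] N. Okati, S. Tsirtsis, and M. Gomez Rodriguez. On the Within-Group Fairness of Screening Classifiers. *ICML*, 2023. arXiv:2302.00025.

[8] A. Rubinstein. The Electronic Mail Game: Strategic Behavior Under "Almost Common Knowledge". *American Economic Review* 79(3), 1989.

[9] Y. Toren. Ordinal Risk-Group Classification. 2010. arXiv:1012.5487.

[10] M. Wilms and C. Heitz. Fairness vs Performance: Characterizing the Pareto Frontier of Algorithmic Decision Systems. 2026. arXiv:2605.10604.

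[11] X. Zeng, E. Dobriban, and G. Cheng. Fair Bayes-Optimal Classifiers Under Predictive Parity. *NeurIPS*, 2022. arXiv:2205.07182.

## A Proof of Lemma 2

For part 1, suppose that tier $i$ has $\ell_{a,i}\le u$ and $h_{a,i}\ge v$. One of the two given tiers, say $j$, differs from $i$. If $j<i$, then $h_{a,j}-\ell_{a,i}\ge q_{a,j}-u>\rho$. If $j>i$, then $h_{a,i}-\ell_{a,j}\ge v-q_{a,j}>\rho$. Both contradict $\mathrm{Rev}_a(d)\le\rho$.

For part 2, the ranges cover $[0,1]$ and have disjoint interiors. A range that meets $B$ in positive length without lying in $B$ has an endpoint of $B$ in its interior, so there are at most two such ranges. The tiers that are not tied to $B$ therefore cover at most two thirds of it. ∎

## B Proof of Lemma 4

If the base rates agree, a single tier suffices. Otherwise, assume $BR_0<BR_1$. For $y\in[BR_1,1]$, let $t_a(y)$ be the unique solution of $M_a(t,1)=y$. The function

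$$H(y)=M_0(0,t_0(y))-M_1(0,t_1(y))$$

is continuous. At $y=BR_1$, we have $t_1=0<t_0$, so $H>0$. At $y=1$, we have $t_0=t_1=1$, so $H=BR_0-BR_1<0$. Hence $H(y)=0$ for some $y\in(BR_1,1)$. The corresponding thresholds lie in $(0,1)$ and equalize the risks of both tiers. ∎

## C Proof of Lemma 6

The hypotheses are strict inequalities. We can therefore choose $\sigma>0$ such that the intervals $[x_i-\sigma,x_i+\sigma]$ lie in $[0,1]$, condition 1 holds with $\varepsilon+4\sigma$ in place of $\varepsilon$, and condition 2 holds with $\varepsilon+3\sigma$ in place of $\varepsilon$.

Let $b_i$ be a $C^\infty$ probability density supported in $[x_i-\sigma,x_i+\sigma]$. With $\delta=\sigma/(2m)\le1/2$, use the unnormalized densities

$$f_a=\delta^{m+1}+\sum_{\substack{0\le i\le m\\ i\equiv a\ (\mathrm{mod}\ k)}}\delta^i b_i .$$

Suppose that a rule with at most $m$ tiers has $\mathrm{Gap}(d)\le\varepsilon$ and $\mathrm{Rev}(d)\le\rho$. For each $i$, let $a(i)=i\bmod k$, and choose a tier $j(i)$ with $\int d_{a(i),j(i)}\,b_i\,dp\ge1/m$. We prove by induction that

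$$|q_{a(i),j(i)}-x_i|\le2\sigma. \tag{6}$$

Two different indices satisfying (6) have different tiers, since otherwise their points would be at distance at most $\varepsilon+4\sigma$. Thus (6) for all $i$ gives $m+1$ distinct tiers, a contradiction.

Assume (6) for all indices below $i$, and write $a=a(i)$ and $j=j(i)$. We first show that, in group $a$, tier $j$ receives no mass from the terms $\delta^s b_s$ with $s<i$.

If $i<k$, there are no such terms. Otherwise, put $u=x_{i-k}+\sigma$ and $v=x_i-\sigma$. Condition 2 supplies two points with indices below $i$. Their tiers are distinct, and their risks in group $a$ are within $\varepsilon+2\sigma$ of these points. Both risks therefore lie in $(u+\rho,v-\rho)$. Since tier $j$ receives mass from $b_i$, we have $h_{a,j}\ge v$. Lemma 2(1) gives $\ell_{a,j}>u$, which excludes all earlier terms of group $a$.

Tier $j$ receives mass at least $\delta^i/m$ from the term $\delta^i b_i$. From the later terms and the constant, it receives at most $\sum_{s=i+1}^{m+1}\delta^s\le2\delta^{i+1}$. Hence

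$$|q_{a,j}-x_i|\le\sigma+\frac{2\delta^{i+1}}{\delta^i/m}=2\sigma,$$

which completes the induction. ∎

## D Proof of Lemma 8

We construct tier $r$ first and then work outward. Set $y_r=\beta_r$, and define its thresholds by

$$M_a(t_{a,r-1},1)=\max(\beta_r,BR_a),\qquad M_a(0,t_{a,r})=\min(\beta_r,BR_a).$$

If $BR_a\le\beta_r$, then $t_{a,r}=1$. If $BR_a\ge\beta_r$, then $t_{a,r-1}=0$. In both cases, $[t_{a,r-1},t_{a,r}]$ is a nondegenerate interval with mean $y_r$. This gives properties 1 and 2 for $j=r$.

For $j=r-1,\dots,1$, set

$$y_j=\max_a M_a(0,t_{a,j}),$$

and let $t_{a,j-1}$ be the unique $t\in[0,t_{a,j}]$ with

$$M_a(t,t_{a,j})=\min(y_j,t_{a,j}). \tag{7}$$

It exists because the right side lies between $M_a(0,t_{a,j})$ and $t_{a,j}$. If $t<t_{a,j}$, the left side is less than $t_{a,j}$ and so equals $y_j$. This gives property 1. In all cases $t\le M_a(t,t_{a,j})\le y_j$, which gives property 2.

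We have $t_{a,r-1}>0$ only if $BR_a<\beta_r$. There are at most $r-1$ such groups, and their base rates are at most $\beta_{r-1}$. Since $M_a(0,t)\le BR_a$, and the thresholds do not increase as $j$ falls,

$$y_1\le\dots\le y_{r-1}\le\beta_{r-1}\le y_r.$$

This gives property 3 for $j<r$.

If some $t_{a,j}$ is positive, a group attaining the maximum that defines $y_j$ has $t_{a,j}>0$, and (7) gives it $t_{a,j-1}=0$. A threshold that is zero stays zero. By downward induction, at most $j$ groups have $t_{a,j}>0$. In particular, $t_{a,0}=0$ for all $a$.

The tiers $j>r$ are constructed in the same way after the reflection $p\mapsto1-p$, starting from the at most $k-r$ groups with $t_{a,r}<1$.

It remains to prove property 4. The mean $M_a(s,t)$ is jointly continuous in $s\le t$ and in the density. For $s<t$, its denominator is positive. At $s=t$, continuity follows from $M_a(s,t)\in[s,t]$. Sorted base rates, maxima and minima are also continuous.

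Now take a convergent sequence of populations and proceed in the order of the construction. Every limit point of a newly defined threshold lies in the limiting interval and solves the limiting equation. That equation has a unique solution, so the threshold converges to it. Hence all thresholds and all values $y_j$ are continuous. ∎
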